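# Which Kernels Can Be Explained by Decision Trees?

Claude

*Autonomous unpublished manuscript*

## Abstract

Axis-aligned decision trees approximate kernel $k$-means with worst-case guarantees for some kernels, and provably fail for others. We determine what separates the two cases among all continuous shift-invariant kernels. Let $\Gamma$ be the largest factor by which the squared feature space distance of two points can grow while their distance along each axis does not. We prove that the price of explainability always lies between $\Omega(\Gamma)$ and $O(\Gamma k\log\log k)$, with constants independent of the kernel and the dimension. If $\Gamma$ is infinite, no fixed number of additional leaves gives a guarantee. If it is finite, the kernel distance is equivalent to that of a mixture of axis-aligned Gaussian kernels, and $5k$ leaves give a price polylogarithmic in $k$.

## 1 Introduction

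A clustering is easier to trust when the reason for each assignment can be read off the input features. Moshkovitz et al. (2020) therefore proposed to replace a $k$-means clustering by an axis-aligned decision tree with $k$ leaves, and to measure the loss by the ratio of the two costs, the *price of explainability*. For $k$-means this price is $O(k\log\log k)$ (Gupta et al., 2023) and $\Omega(k)$ (Gamlath et al., 2021; Esfandiari et al., 2022).

Fleissner et al. (2024) carried the problem over to kernel $k$-means, allowing each node to test whether a feature lies in an interval. They obtained a price of $O(dk^2)$ for a class of product kernels containing the Gaussian kernel, and the same bound with a data-dependent factor for the Laplace kernel. They also showed that the quadratic kernel and the $\epsilon$-neighborhood kernel have infinite price.

The choice of kernel thus decides whether any guarantee is possible. This suggests a question that, to our knowledge, has not been studied: **which property of a kernel makes its clusterings explainable?** We answer it for shift-invariant kernels. Product structure, smoothness and explicit feature maps are all unnecessary. The price is governed by a single number, defined by comparing two values of the kernel.

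**Our contributions.** In Section 3 we introduce the *monotonicity constant* $\Gamma$ and show that it bounds the price of every kernel from below, for any number of leaves. In Section 4 we prove a Grothendieck-type inequality that turns coordinatewise information into a bound in the feature space, losing only $O(\Gamma)$. Section 5 uses it to construct a tree. Together, these results give

$$\Omega(\Gamma)\;\le\;\text{price of explainability}\;\le\;O(\Gamma\,k\log\log k).$$

Some kernels attain the left side, and others attain the right side up to the factor $\log\log k$. Section 6 shows that with $5k$ leaves the price lies between $\Omega(\Gamma)$ and $\Gamma^2\operatorname{polylog}k$. Section 7 evaluates $\Gamma$ for the kernels in Table 1.

*Table 1: Monotonicity constants. Here $v=x-y$, and $\kappa(A)$ is the condition number of $A$ after optimal diagonal scaling.*

| Kernel | $\Gamma$ | Price in Fleissner et al. (2024) |
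|---|---|---|
| Gaussian | $1$ | $O(dk^2)$ |
| Laplace and other distance-based product kernels | $1$ | $O(dk^2\cdot C_{\text{data}})$ |
| Any radial kernel, $d\ge2$ | at most $3$ | not covered |
| $\exp(-v^\top Av)$ | $\Theta(\kappa(A))$ | not covered |
| Laplace after a Hadamard rotation | $\Theta(\sqrt d)$ | not covered |
| $\exp(-\lvert v_1+v_2\rvert-(v_1-v_2)^2)$ | $\infty$ | not covered |

## 2 Background and preliminaries

A dataset $X$ is a finite multiset in $\mathbb R^d$. Absolute values and inequalities of vectors are taken coordinatewise, and $g\circ v$ is the coordinatewise product. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and logarithms inside them are taken to be at least $1$.

**Shift-invariant kernels.** From now on, a *kernel* is a continuous, nonconstant, positive semidefinite function $K(x,y)=h(x-y)$ with real values. If $\phi$ is its feature map, then $\|\phi(x)-\phi(y)\|^2=\Delta(x-y)$, where $\Delta=2(h(0)-h)$. In particular, $\sqrt\Delta$ is even and subadditive. Bochner's theorem gives a finite measure $\mu$ with

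$$\Delta(v)=\int\big(1-\cos\langle\omega,v\rangle\big)\,d\mu(\omega).\tag{1}$$

**Kernel $k$-means.** The cost of a cluster $C$ is

$$cost(C)=\min_{a}\sum_{x\in C}\|\phi(x)-a\|^2=\frac1{2|C|}\sum_{x,y\in C}\Delta(x-y).\tag{2}$$

We write $cost_{opt}(X)$ for the least total cost of a partition into at most $k$ clusters.

By (2), each cluster $C$ contains a *medoid* $c$ with $\sum_{x\in C}\Delta(x-c)\le2\,cost(C)$. Let $c(x)$ be the medoid of the cluster of $x$ in an optimal partition. Then

$$W:=\sum_{x\in X}\Delta(x-c(x))\le2\,cost_{opt}(X).\tag{3}$$

We merge medoids with the same feature vector, so that distinct medoids satisfy $\Delta(c-c')>0$.

**Explainable kernel $k$-means.** Following Fleissner et al. (2024), an *interpretable decision tree* tests a condition $x_i\in[\theta_1,\theta_2]$ at every internal node. On a finite dataset this includes one-sided cuts. Each leaf is a cluster, and $cost(T,X)$ is their total cost.

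**Definition 1 (The price of a kernel).** For $\ell\ge k\ge2$, let $P(k,\ell)$ be the least number $P$ such that every dataset $X$ has an interpretable decision tree $T$ with at most $\ell$ leaves and $cost(T,X)\le P\cdot cost_{opt}(X)$. If there is no such number, $P(k,\ell)=\infty$.

The usual worst-case price of explainability is $P(k,k)$.

## 3 The obstruction to explainability

If $|v|\le|x|$, an axis-aligned cut has no more opportunity to separate points that differ by $v$ than points that differ by $x$. A tree is therefore in difficulty when the kernel regards $v$ as much longer than $x$.

**Definition 2 (Monotonicity constant).** The monotonicity constant of a kernel is the least number $\Gamma$ such that
$$\Delta(v)\le\Gamma\,\Delta(x)\qquad\text{whenever }|v_i|\le|x_i|\text{ for all }i\in[d].$$
If there is no such number, $\Gamma=\infty$.

**Theorem 1 (Lower bound for every kernel).** *For every kernel and all $\ell\ge k\ge2$,*
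$$P(k,\ell)\ge\frac{\Gamma}{120}\Big(\frac k\ell\Big)^2.$$

The proof, in Appendix B, uses parallel rows of points with spacing $x$ and offset $v$. When $\Gamma=\infty$, it rules out a guarantee for any method whose number of leaves is bounded in terms of $k$, $d$ and the kernel.

The rest of the paper shows that this is the only obstruction. That conclusion needs more than the triangle inequality.

**Remark 1 (Positive definiteness is essential).** The function $\Delta(v)=\|v\|_1^2$ has $\Gamma=1$ and a subadditive square root. Define costs by the right side of (2), and take the clusters $\{e_i\}_{i\le d}$ and $\{\mathbf 1-e_i\}_{i\le d}$. They cost $O(d)$, whereas every tree with two leaves costs $\Omega(d^2)$.

## 4 From coordinates to the feature space

The analysis of a tree yields information about one coordinate at a time. Fleissner et al. (2024) assemble it through an additive surrogate kernel, at the cost of a factor $d$. We replace that step by an inequality whose hypotheses concern only one-dimensional marginals. In Lemma 1 and Theorem 2 we assume $\Gamma<\infty$.

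**Lemma 1 (Comparison of marginals).** *Let $z\in[0,\infty)^d$. Let $V$ and $Y$ be random vectors with $\mathbb EV_i^2\le z_i^2$ and $\Pr(|Y_i|<z_i)\le1/200$ for all $i$. Then*
$$\mathbb E\Delta(V)\le10^6\,\Gamma\;\mathbb E\Delta(Y).$$

No independence between coordinates is assumed. Definition 2 cannot be applied directly, since in high dimension the event $|V|\le|Y|$ may never occur.

To pay the factor $\Gamma$ only once, we measure the errors of a tree by the monotone envelope
$$F(z)=\max_{|v|\le|z|}\Delta(v).$$
It satisfies $\Delta\le F$, with equality when $\Gamma=1$. A vector bounded by $\sum_j|z^{(j)}|$ is a sum of vectors bounded by the individual $|z^{(j)}|$. Hence

$$|z|\le\sum_j|z^{(j)}|\quad\Longrightarrow\quad\sqrt{F(z)}\le\sum_j\sqrt{F(z^{(j)})}.\tag{4}$$

**Theorem 2 (Spread along every axis forces kernel cost).** *Let $u^{(1)},\dots,u^{(n)}\in\mathbb R^d$, $z\in[0,\infty)^d$ and $\tau>0$ satisfy*
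$$\sum_{j=1}^n\min\big\{(u_i^{(j)})^2,\,z_i^2\big\}\ge\tau z_i^2\qquad\text{for all }i.$$
*Then every finitely supported random vector $V$ with $\mathbb EV_i^2\le z_i^2$ for all $i$ satisfies*
$$\tau\,\mathbb EF(V)\le O(\Gamma)\sum_{j=1}^n\Delta(u^{(j)}).$$

Lemma 1 also describes the kernels with finite $\Gamma$. For a standard Gaussian vector $g$, put

$$\bar\Delta(v)=\mathbb E\Delta(g\circ v)=\int\big(1-e^{-Q_\omega(v)}\big)\,d\mu(\omega),\qquad Q_\omega(v)=\tfrac12\sum_i\omega_i^2v_i^2.\tag{5}$$

This is the squared distance of a mixture of Gaussian kernels with diagonal bandwidth matrices, which we call *axis-aligned*.

**Theorem 3 (Structure of explainable kernels).** *A kernel has $\Gamma<\infty$ if and only if $\Delta$ is within constant factors of the squared distance of a mixture of axis-aligned Gaussian kernels. In that case $\bar\Delta\le O(\Gamma)\,\Delta$ and $\Delta\le O(\Gamma)\,\bar\Delta$.*

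All three results are proved in Appendix C.

## 5 Kernel Peeling

Our algorithm separates the medoids, which lie in the input space, so it needs no feature map. A cut makes a *mistake* on $x$ if $x$ and $c(x)$ both reach its node and are sent to different children.

The algorithm works in stages. A stage fixes a coordinatewise median of its medoids and repeatedly peels off outlying ones. Each cut minimizes the ratio of mistakes to *gain*. The gain counts the medoids removed, with a bonus for those farthest from the median. Put $\Lambda=(1+\ln k)(7+2\log_2k)$.

**Algorithm 1: Kernel Peeling**

**Input:** a node with a set $M_0$ of $m$ medoids. If $m=1$, the node is a leaf.

Choose $o\in\mathbb R^d$ such that, for every $i$, at most $m/2$ medoids have $c_i>o_i$ and at most $m/2$ have $c_i<o_i$. Put $r(c)=F(c-o)$ and $M=M_0$. While $|M|>m/2$, do the following.

1. Let $R$ be the integer power of two with $R/2<\max_{c\in M}r(c)\le R$. Put
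$$S=\{c\in M:r(c)>R/2\},\qquad N=\big|\{c\in M_0:R/(64k^2)<r(c)\le R\}\big|.$$
2. Let $b_i$ be the maximum of $|c_i-o_i|$ over all $c\in M_0$ with $r(c)\le R/(64k^2)$, or $0$ if there are none.
3. For each axis $i$ and sign $s=\pm1$, list those values $s(c_i-o_i)$, $c\in M$, that exceed $b_i$ as $a_1\ge\dots\ge a_q$. Put $a_{q+1}=b_i$. Every $j$ with $a_j>a_{j+1}$ gives a *candidate* $e$, which peels off the region $s(x_i-o_i)>(a_j+a_{j+1})/2$. Its gap and gain are
$$g_e=a_j-a_{j+1},\qquad G_e=j+\frac N\Lambda\cdot\frac{|\{c\in S: e\text{ peels off }c\}|}{|S|}.$$
4. Apply a candidate that minimizes $\text{mistakes}(e)/G_e$. Remove its $j$ medoids from $M$ and continue in the remaining region.

Finally, recurse on every peeled region and on the remainder.

**Theorem 4 (Upper bound for every kernel).** *If $\Gamma<\infty$, Kernel Peeling returns a tree $T$ with at most $k$ leaves and only one-sided cuts such that $cost(T,X)\le O(\Gamma k\log\log k)\,W$. Hence*
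$$P(k,k)=O(\Gamma k\log\log k).$$

The proof is in Appendix D. If all candidates make many mistakes, the vectors $x-c(x)$ must be spread along every axis, and Theorem 2 shows that $W$ is large.

The guarantee relative to $W$ holds for the medoids of any reference clustering. When $\Gamma=1$, the algorithm runs in polynomial time using only kernel evaluations. For other kernels it needs the values of $F$, and we make no claim about running time.

In terms of $\Gamma$ and $k$ alone, only the factor $\log\log k$ can be improved.

**Proposition 1 (Sharpness).** *Every kernel on $\mathbb R$ has $P(k,k)\le2\Gamma$. For all $\gamma\ge1$ and $k\ge2$, some anisotropic Gaussian kernel has $\Gamma=\gamma$ and $P(k,k)\ge\Gamma k/24$.*

The proof is in Appendix B.

## 6 Adding more leaves

By Theorem 1, additional leaves cannot rescue a kernel with $\Gamma=\infty$. For all other kernels, they remove the polynomial dependence on $k$.

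**Theorem 5 (Polylogarithmic price with $5k$ leaves).** *For every kernel,*
$$\Omega(\Gamma)\le P(k,5k)\le O(\Gamma^2\log^3k\,\log\log k).$$
*The upper bound uses only one-sided cuts.*

The proof, in Appendix E, passes to the mixture (5) and adapts the center-sharing method of Makarychev & Shan (2022). The components of the mixture may weight the axes very differently. We therefore draw cuts in batches, each from one random component.

## 7 Examples

For a positive definite matrix $A$, let $\kappa(A)$ be the least $\kappa$ such that $D\preceq A\preceq\kappa D$ for some diagonal matrix $D$.

**Proposition 2 (Values of the monotonicity constant).**

1. *If $h$ is nonincreasing in each $|v_i|$, then $\Gamma=1$. This covers the Gaussian, Laplace and Matérn kernels.*
2. *If $d\ge2$ and $h(v)$ depends only on $\|v\|_2$, then $\Gamma\le3$, even if $h$ oscillates.*
3. *If $h(v)=\exp(-v^\top Av)$, then $\Omega(\kappa(A))\le\Gamma\le\kappa(A)$.*
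4. *If $h(v)=\exp(-\|Hv\|_1)$, where $H$ is orthogonal with entries $\pm d^{-1/2}$, then $\Gamma=\Theta(\sqrt d)$.*
5. *If $h(v)=\exp(-|v_1+v_2|-(v_1-v_2)^2)$ on $\mathbb R^2$, then $\Gamma=\infty$.*

The proof is in Appendix F. By item 2, no continuous positive semidefinite radial kernel in dimension $d\ge2$ shares the infinite price of the $\epsilon$-neighborhood kernel. By item 3, the price of an anisotropic Gaussian kernel for two clusters is $\Theta(\kappa(A))$, for every $A$ and every dimension.

The kernel in item 5 is a rotated product of a Laplace and a Gaussian kernel, and is strictly positive definite. Before the rotation it has $\Gamma=1$. After the rotation, no fixed number of leaves explains it.

## 8 Conclusion and Discussion

For a continuous shift-invariant kernel, Theorems 1, 3 and 4 show that the following are equivalent:

- The price $P(k,\ell)$ is finite for some $\ell\ge k\ge2$.
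- The price is finite for every $k$, with $k$ leaves and one-sided cuts.
- The monotonicity constant is finite.
- The kernel distance is equivalent to that of a mixture of axis-aligned Gaussian kernels.

Quantitatively, $P(2,2)=\Theta(\Gamma)$, so two clusters determine the price for $k$ clusters up to a factor $O(k\log\log k)$. Interval cuts may help on particular datasets, but they do not enlarge the class of explainable kernels.

**Limitations.** Our absolute constants are large, and we have not tried to optimize them. We do not know whether $\Gamma^2$ can be replaced by $\Gamma$ in Theorem 5. Both directions of the characterization use shift invariance, so polynomial and other dot-product kernels need a different criterion.

## References

- M. Charikar and L. Hu. Near-optimal explainable $k$-means for all dimensions. SODA, 2022.
- J. Diestel, H. Jarchow and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.
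- H. Esfandiari, V. Mirrokni and S. Narayanan. Almost tight approximation algorithms for explainable clustering. SODA, 2022.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 9, 1968.
- M. Fleissner, L. C. Vankadara and D. Ghoshdastidar. Explaining kernel clustering via decision trees. ICLR, 2024.
- M. Fleissner, M. Zarvandi and D. Ghoshdastidar. Explainable clustering of mixture models. UAI, 2026. arXiv:2411.01576.
- B. Gamlath, X. Jia, A. Polak and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS, 2021.
- A. Gupta, M. R. Pittu, O. Svensson and R. Yuan. The price of explainability for clustering. FOCS, 2023.
- K. Makarychev and L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. ICML, 2021.
- K. Makarychev and L. Shan. Explainable $k$-means: don't be greedy, plant bigger trees! STOC, 2022.
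- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- M. Moshkovitz, S. Dasgupta, C. Rashtchian and N. Frost. Explainable $k$-means and $k$-medians clustering. ICML, 2020.
- L. Ohl, P.-A. Mattei, M. Leclercq, A. Droit and F. Precioso. Kernel KMeans clustering splits for end-to-end unsupervised decision trees. arXiv:2402.12232, 2024.
- A. Tselishchev. Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps. arXiv:2508.02802, 2025.

## A Related work on explainable clustering

The closest work is Fleissner et al. (2024), whose model we use. Fleissner et al. (2026) give distribution-dependent guarantees for distance-based product kernels under mixture assumptions. Ohl et al. (2024) fit trees directly to the kernel objective, without bounding the price. Charikar & Hu (2022) study standard $k$-means in low dimension.

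When $\Delta$ is a concave function of $\|v\|_2^2$ or $\|v\|_1$, per-point guarantees for $k$-means or $k$-medians transfer by Jensen's inequality. In such special cases, the results of Gupta et al. (2023) and Makarychev & Shan (2022) can give a better dependence on $k$ than our general bounds. That argument is unavailable for an arbitrary kernel, and it gives no converse.

Kernel Peeling combines several known ideas. Charging mistakes to a diameter is due to Moshkovitz et al. (2020), comparing mistakes with the size of the smaller side to Esfandiari et al. (2022), and cutting around a median to Makarychev & Shan (2021). Squared gaps and the neglect of polynomially smaller scales appear in Gamlath et al. (2021). The dependence $k\log\log k$ was first obtained, for standard $k$-means, by Gupta et al. (2023). Proposition 1 modifies the permutation instances of Gamlath et al. (2021) and Esfandiari et al. (2022). Appendix E takes the sharing of centers and the fallback analysis from Makarychev & Shan (2022).

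Lemma 1 iterates the classical truncation proof of Grothendieck's inequality (see Diestel et al., 1995). It is in the spirit of the factorization theory of Maurey (1974) for operators into $L^0$. The anti-concentration step in Theorem 2 follows the Fourier method of Esseen (1968). Item 3 of Proposition 2 is closely related to the rescaling theorem of Tselishchev (2025) for unconditional frames, and we claim novelty only for its consequence for clustering.

## B Lower bounds

We use the following observation twice. Two points $y,y'$ in one leaf together contribute at least $\Delta(y-y')/2$ to its cost, because $\|\phi(y)-a\|^2+\|\phi(y')-a\|^2\ge\Delta(y-y')/2$ for every $a$.

### B.1 Proof of Theorem 1

Fix $|v|\le|x|$. Put $m=\lfloor k/2\rfloor\ge k/3$ and $n=\lceil4\ell/m\rceil\le13\ell/k$. Define
$$y^{(a,t)}=a\,n\|x\|_\infty\mathbf 1+t\,x,\qquad a\in[m],\ t\in[n].$$
The dataset consists of the $mn$ pairs $\{y^{(a,t)},\,y^{(a,t)}+v\}$.

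For each $a$, take the rows $\{y^{(a,t)}\}_t$ and $\{y^{(a,t)}+v\}_t$ as clusters. Since $\Delta(jx)\le j^2\Delta(x)$ for integers $j$, formula (2) bounds the cost of a row by $n^3\Delta(x)/12$. Thus $cost_{opt}(X)\le mn^3\Delta(x)/6$.

A half-line on axis $i$ separates $y$ from $y+v$ only if $y_i$ lies in a certain half-open interval of length $|v_i|$. The numbers $y^{(a,t)}_i$ are at least $|x_i|\ge|v_i|$ apart. Hence a half-line separates at most one pair, and an interval at most two.

A tree with at most $\ell$ leaves therefore separates at most $2\ell\le mn/2$ pairs. The other pairs give $cost(T,X)\ge mn\Delta(v)/4$. If $P(k,\ell)$ is finite, it follows that
$$\Delta(v)\le\tfrac23n^2P(k,\ell)\,\Delta(x)\le120(\ell/k)^2P(k,\ell)\,\Delta(x).$$
This holds for all $|v|\le|x|$, which proves the claim. ∎

### B.2 Proof of Proposition 1

On $\mathbb R$, cut halfway between consecutive medoids. Each point $x$ then shares its leaf with a medoid $c'$ such that $|x-c'|\le|x-c(x)|$. The cost is at most $\Gamma W\le2\Gamma\,cost_{opt}(X)$.

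For the second claim, let $n=k!$ and use two coordinates $u_\pi,u'_\pi$ for each permutation $\pi$ of $[k]$. Take $h=e^{-q}$, where
$$q(u,u')=\sum_\pi\big[(u_\pi+u'_\pi)^2+\gamma(u_\pi-u'_\pi)^2\big].$$
The eigenvalues of $q$ are $2$ and $2\gamma$, so $\Gamma\le\gamma$ by Proposition 2. Small multiples of $e_\pi-e'_\pi$ and $e_\pi+e'_\pi$ show that $\Gamma=\gamma$.

For $a\in[k]$, let the center $c^{(a)}$ have coordinates $(u_\pi,u'_\pi)=(\pi(a),-\pi(a))$. The dataset consists of these centers and their *satellites* $c^{(a)}\pm(e_\pi+e'_\pi)$, all multiplied by $t$. As $t\to0$ we have $\Delta(tv)/(2t^2)\to q(v)$. There are finitely many partitions, so it suffices to compare costs with $q$ in place of $\Delta$ and $t=1$.

Grouping each center with its satellites costs at most $8nk$. For $a\ne b$,
$$q(c^{(a)}-c^{(b)})=4\gamma n\cdot\frac{k(k+1)}6\ge\tfrac23\gamma nk^2,$$
and replacing $c^{(a)}$ by one of its satellites only increases the left side.

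If two centers share a leaf, the tree costs at least $\gamma nk^2/3$. Otherwise each of the $k$ leaves contains one center, so the root separates some centers. On its axis the centers occupy $k$ consecutive integers, so it separates two centers with adjacent values. A satellite of the first has the same value as the second. That satellite ends in a leaf with a center other than its own, and again the cost is at least $\gamma nk^2/3$. The ratio is at least $\gamma k/24$. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 1

We construct a random vector $U$, jointly with $Y$, such that $|U|\le|Y|$ and

$$\mathbb E\big(1-\cos\langle\omega,V\rangle\big)\le10^6\,\mathbb E\big(1-\cos\langle\omega,U\rangle\big)\qquad\text{for every }\omega.\tag{6}$$

Integrating against $\mu$ and using $\Delta(U)\le\Gamma\Delta(Y)$ then proves the lemma. The statement about $U$ does not involve the kernel. We may therefore set $U_i=0$ where $z_i=0$, discard these coordinates, and rescale the others so that $z_i=1$.

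**Construction.** Let $Z$ be a centered Gaussian vector, independent of $Y$, whose coordinates have variance at most $1$. Split it into a truncation and a remainder:
$$\hat Z_i=Z_i\,\mathbf 1\{|Z_i|\le25,\ |Y_i|\ge1\},\qquad\check Z=Z-\hat Z.$$
Then
$$\mathbb E\check Z_i^2\le\frac{\mathbb EZ_i^4}{625}+\frac1{200}\le\frac3{625}+\frac1{200}<\frac1{100}.$$

Let $Z^{(0)},Z^{(1)},\dots$ be centered Gaussian vectors, independent of each other and of $Y$, with covariances defined recursively by
$$\operatorname{Cov}Z^{(0)}=\mathbb EVV^\top,\qquad\operatorname{Cov}Z^{(j+1)}=100\;\mathbb E\check Z^{(j)}\check Z^{(j)\top}.$$
By induction, all their coordinates have variance at most $1$. With further independent variables $t_j$, uniform on $[-1,1]$, put
$$U=\frac1{25}\sum_{j\ge0}2^{-j-1}\,t_j\,\hat Z^{(j)}.$$
Every truncation uses the same $Y$, so $|U_i|\le\mathbf 1\{|Y_i|\ge1\}\le|Y_i|$.

**Verification of (6).** Fix $\omega$, and let $\sigma_j$ be the standard deviation of $\langle\omega,Z^{(j)}\rangle$. The left side of (6) is at most $2\min\{1,\sigma_0^2\}$, so assume $\sigma_0>0$. Since $\sigma_j\le\|\omega\|_1$ for all $j$, there is a first index $j$ with $\sigma_{j+1}\le2\sigma_j$. For this index, $\sigma_j\ge2^j\sigma_0$ and
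$$\mathbb E\langle\omega,\check Z^{(j)}\rangle^2=\sigma_{j+1}^2/100\le\sigma_j^2/25.$$
Thus $|\langle\omega,\check Z^{(j)}\rangle|\ge\sigma_j/2$ has probability at most $0.16$, while $|\langle\omega,Z^{(j)}\rangle|\ge\sigma_j$ has probability more than $0.31$. With probability at least $0.15$, therefore, $|\langle\omega,\hat Z^{(j)}\rangle|\ge\sigma_j/2$.

Condition on everything except $t_j$, and write $\langle\omega,U\rangle=at_j+a'$. On the event just described, $|a|\ge\sigma_0/100$. In all cases,
$$\mathbb E_{t_j}\cos(at_j+a')\le\Big|\frac{\sin a}a\Big|\le1-\frac{\min\{1,a^2\}}7.$$
Hence $\mathbb E(1-\cos\langle\omega,U\rangle)\ge\frac{0.15}{7\cdot10^4}\min\{1,\sigma_0^2\}$, which gives (6). ∎

### C.2 Proof of Theorem 2

Replace each value of $V$ by a vector attaining the maximum in the definition of $F$. This does not increase any $|V_i|$, so it suffices to bound $\mathbb E\Delta(V)$.

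Let $B$ be an absolute constant chosen below. Put $Y=\sum_j(N_j-N'_j)u^{(j)}$, where all $N_j,N'_j$ are independent Poisson variables of mean $B/(2\tau)$. Then

$$\mathbb E\cos\langle\omega,Y\rangle=\exp\Big(-\frac B\tau\sum_j\big(1-\cos\langle\omega,u^{(j)}\rangle\big)\Big).\tag{7}$$

By (1) and $1-e^{-s}\le s$, we get $\mathbb E\Delta(Y)\le\frac B\tau\sum_j\Delta(u^{(j)})$. The theorem follows from Lemma 1 once we show that $\Pr(|Y_i|<z_i)\le1/200$.

Fix $i$ with $z_i>0$, and put $a_j=u_i^{(j)}/z_i$. Let $g$ be a standard normal variable. For $a\neq0$, define
$$q(a)=\frac{1-\cos ga}{\min\{1,a^2\}}.$$
Let $p_j$ be probability weights proportional to $\min\{1,a_j^2\}$, omitting the indices with $a_j=0$. By assumption, $\sum_j\min\{1,a_j^2\}\ge\tau$. Using $e^{-y^2/2}=\mathbb E\cos gy$, then (7), and then Jensen's inequality, we obtain
$$\Pr(|Y_i|<z_i)\le\sqrt e\;\mathbb Ee^{-Y_i^2/(2z_i^2)}\le\sqrt e\;\mathbb Ee^{-B\sum_jp_jq(a_j)}\le\sqrt e\,\sup_{a>0}\mathbb Ee^{-Bq(a)}.$$

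Recall that $1-\cos s\ge\frac2{\pi^2}\operatorname{dist}(s,2\pi\mathbb Z)^2$. So $q(a)\le2\varepsilon^2/\pi^2$ forces $g$ to lie within $\varepsilon\min\{1,1/a\}$ of the lattice $(2\pi/a)\mathbb Z$. The normal density is unimodal and below $0.4$, so its sum over any translate of this lattice is at most $0.4+a/(2\pi)$. The event therefore has probability at most
$$2\varepsilon\min\{1,1/a\}\Big(0.4+\frac a{2\pi}\Big)\le2\varepsilon.$$
It follows that $\Pr(|Y_i|<z_i)\le\sqrt e\,(2\varepsilon+e^{-2B\varepsilon^2/\pi^2})$. This is below $1/200$ for $\varepsilon=10^{-3}$ and $B$ large enough. ∎

### C.3 Proof of Theorem 3

Suppose $\Gamma<\infty$. Fix $v$ and put $z=|v|$. Lemma 1 with $V=g\circ v$ and $Y=v$ gives $\bar\Delta(v)\le10^6\,\Gamma\Delta(v)$.

Since $\Pr(|200g_i|<1)\le1/200$, the lemma also applies with $V=v$ and $Y=200\,g\circ v$. Using $\Delta(200y)\le200^2\Delta(y)$, we get $\Delta(v)\le10^6\cdot200^2\,\Gamma\bar\Delta(v)$.

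Conversely, the squared distance $\Delta'$ of a mixture of axis-aligned Gaussian kernels is nondecreasing in each $|v_i|$. If $a\Delta'\le\Delta\le b\Delta'$ with $a>0$, then $\Gamma\le b/a$. ∎

## D Analysis of Kernel Peeling (Theorem 4)

Consider a stage with medoids $M_0$. Let $W_0$ be the sum of $\Delta(x-c(x))$ over the points with $c(x)\in M_0$.

**The algorithm is well defined.** Inside the loop $|M|\ge2$. Distinct medoids have positive distance, so $\max_Mr>0$ and $R$ exists.

By (4), $\sqrt{F(b)}\le k\cdot\sqrt R/(8k)=\sqrt R/8$. For $p\in S$, define $v(p)_i=\max\{|p_i-o_i|-b_i,0\}$. Since $|p-o|\le v(p)+b$, another use of (4) gives

$$F(v(p))\ge\big(\sqrt{R/2}-\sqrt R/8\big)^2\ge R/4.\tag{8}$$

In particular $v(p)\ne0$, so a candidate exists. Each candidate removes between $1$ and $m/2$ medoids, so $M$ stays nonempty. Every recursive call thus receives between $1$ and $m/2$ medoids, and every leaf contains exactly one.

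**Lemma 2 (A cheap cut exists).** *Let $L=2+\ln(2\Lambda)$. In every iteration, $\tau=\min_e\text{mistakes}(e)/G_e$ satisfies $\tau R\le O(\Gamma L)\,W_0$.*

*Proof.* Assume $\tau>0$. Let $E_i$ be the set of candidates on axis $i$, and define $z_i\ge0$ by
$$z_i^2=\sum_{e\in E_i}G_eg_e^2.$$

We first check the spread condition of Theorem 2. The open gaps of the candidates in $E_i$ are disjoint and contain no coordinate of a medoid in $M$. If $e$ makes a mistake on $x$, the segment from $c(x)_i$ to $x_i$ covers half of the gap of $e$. So the gaps of all such $e\in E_i$ sum to at most $2|x_i-c(x)_i|$. Their squares also sum to at most $z_i^2$, because $G_e\ge1$. Summing over $x$,

$$\tau z_i^2\le\sum_{e\in E_i}\text{mistakes}(e)\,g_e^2\le4\sum_{x:\,c(x)\in M_0}\min\big\{(x_i-c(x)_i)^2,\,z_i^2\big\}.\tag{9}$$

Next let $V=v(p)$ for a uniformly random $p\in S$. The number $v(p)_i$ is the sum of $g_e$ over the candidates $e\in E_i$ that peel off $p$. Suppose it is positive, and that $p$ is the $t$-th member of $S$ in its list from step 3. These candidates have distinct indices $j\le N$, and their gains are at least $j+Nt/(\Lambda|S|)$. By Cauchy–Schwarz,
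$$v(p)_i^2\le z_i^2\sum_{j=1}^N\frac1{j+Nt/(\Lambda|S|)}\le z_i^2\ln\Big(1+\frac{\Lambda|S|}t\Big)\le z_i^2\Big(\ln(2\Lambda)+\ln\frac{|S|}t\Big).$$
Each $t$ occurs at most once per sign, and $\sum_{t\le|S|}\ln(|S|/t)\le|S|$. Hence $\mathbb EV_i^2\le Lz_i^2$.

Put $V'=V/\lceil\sqrt L\rceil$. Then $\mathbb E(V'_i)^2\le z_i^2$, while (4) and (8) give $F(V')\ge R/(16L)$. By (9), Theorem 2 applies to the vectors $x-c(x)$ with parameter $\tau/4$. It yields $\frac\tau4\cdot\frac R{16L}\le O(\Gamma)W_0$. ∎

**Lemma 3 (The total gain is linear).** *The gains of the cuts made in one stage sum to at most $2m$.*

*Proof.* The terms $j$ sum to at most $m$. For the bonus terms, note that $R$ never increases. While $R$ is fixed, $N=N_R$ is fixed and $S$ only shrinks. The fractions of $S$ removed during this time sum to at most $1+\frac12+\dots+\frac1k\le1+\ln k$.

A medoid $c$ is counted in $N_R$ only if $r(c)\le R<64k^2r(c)$. This holds for at most $7+2\log_2k$ powers of two. The bonus terms therefore sum to at most $m(7+2\log_2k)(1+\ln k)/\Lambda=m$. ∎

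**Proof of Theorem 4.** Let $c'(x)$ be the medoid in the leaf of $x$. Then
$$cost(T,X)\le\sum_x\Delta(x-c'(x))\le2W+2\sum_x\Delta(c(x)-c'(x)).$$
If $c'(x)\neq c(x)$, some cut made a mistake on $x$. Both medoids belonged to $M$ just before that cut, so $\Delta(c(x)-c'(x))\le4R$ for the value of $R$ at that time.

A chosen cut $e$ makes $\tau G_e$ mistakes. By Lemmas 2 and 3, one stage contributes at most $O(\Gamma L)\,mW_0$ to the last sum. The stages containing a given medoid have sizes at most $k,k/2,k/4,\dots$, so all stages together contribute $O(\Gamma Lk)\,W$. Since $L=O(\log\log k)$, the theorem follows from (3). ∎

## E Trees with $5k$ leaves (Theorem 5)

The lower bound is Theorem 1. For the upper bound, assume that $\Gamma<\infty$ and that there are at least two medoids. Write $f=\bar\Delta$. Then $\sqrt f$ is subadditive, and $f$ is positive on differences of distinct medoids. Put
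$$J=\lceil\log_2k\rceil,\qquad\varepsilon=\frac1{20J},\qquad\beta=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2,$$
so that $\beta^J\le4/3$.

For each set $M$ of at least two medoids, we construct a random tree on $\mathbb R^d$ with leaves labelled by $M$. Let $T_M(x)$ be the label that $x$ receives. We find numbers $1\le P_0\le P_1\le\dots$ such that, whenever $|M|-1\le2^j$,

$$\mathbb Ef(x-T_M(x))\le P_j\,f(x-c)\qquad\text{for all }x\in\mathbb R^d,\ c\in M.\tag{10}$$

### E.1 Two medoids

Let $M=\{a,b\}$. Draw $\omega$ with density $(1-e^{-Q_\omega(a-b)})/f(a-b)$ with respect to $\mu$. Draw an axis $i$ with probability proportional to $\omega_i^2(a_i-b_i)^2$, and cut at $(a_i+b_i)/2$.

If $x$ is separated from $a$, then $(a_i-b_i)^2\le4(x_i-a_i)^2$. Given $\omega$, this has probability at most $\min\{1,4Q_\omega(x-a)/Q_\omega(a-b)\}$. Its total probability is therefore at most
$$\frac1{f(a-b)}\int\min\{1,4Q_\omega(x-a)\}\,d\mu(\omega)\le\frac{7f(x-a)}{f(a-b)}.$$
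Since $f(x-b)\le2f(x-a)+2f(a-b)$, and by symmetry in $a$ and $b$, inequality (10) holds with $P_0=16$.

### E.2 A stage for three or more medoids

Let $o$ be a coordinatewise median of $M$, and put $r(c)=f(c-o)$. Let the *fallback* $c_0\in M$ minimize $r$. All other medoids have $r(c)>0$ and are initially *active*.

Frequencies $\omega$ arrive over time as a Poisson process of intensity $dt\times\mu$. Each arrival generates a *batch* of cuts $(i,s,\theta)$. For every axis $i$ and sign $s$, the values $\theta$ form an independent Poisson process of intensity $\omega_i^2\theta\,d\theta$ on $(0,\,2\max_{c\in M}\|c-o\|_\infty]$. The cuts of a batch are processed in uniformly random order.

A cut *touches* $c$ if $s(c_i-o_i)>(1-\varepsilon)\theta$, and *removes* $c$ if $s(c_i-o_i)>(1+\varepsilon)\theta$. A cut that touches no active medoid is ignored. Any other cut splits off the part $s(x_i-o_i)>\theta$ of the remaining region as a child. This child receives $c_0$ and the touched active medoids, and the removed medoids become inactive.

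When no medoid is active, the remaining region becomes a leaf labelled $c_0$. We recurse independently in the children.

In a batch, the expected number of cuts touching $c$ is $Q_\omega(c-o)/(1-\varepsilon)^2$. The expected number removing it is $Q_\omega(c-o)/(1+\varepsilon)^2$. This has two consequences for each $c\ne c_0$:

- Each cut touching $c$ removes it independently with probability $1/\beta$. So $c$ enters $\beta$ children in expectation.
- By (5) and concavity, the time for which $c$ is active is exponential with rate at least $r(c)/2$. In particular, the stage ends almost surely.

### E.3 The number of leaves

Call $n=|M|-1$ the *size* of a call. By the median property, each child has size between $1$ and $\lceil n/2\rceil$. The sizes of the children sum to $\beta n$ in expectation. After at most $J$ levels all calls have size $1$, so the number $q$ of two-medoid calls satisfies $\mathbb Eq\le\beta^Jk\le4k/3$.

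Every stage has at least two children, because $\lceil n/2\rceil<n$ and every active medoid enters a child. Hence there are fewer than $q$ stages. Each stage creates one leaf and each two-medoid call creates two. The expected number of leaves is at most $3\,\mathbb Eq\le4k$.

### E.4 The cost

Fix $x$ and $c\in M$, put $\delta=f(x-c)$, and assume (10) for $j-1$. If $c=c_0$, then $x$ stays with $c$ throughout the stage, and its expected cost is at most $P_{j-1}\delta$. So let $c\ne c_0$.

Call a cut *bad* if $s(x_i-o_i)>\theta$ and it does not touch $c$, or if $s(x_i-o_i)\le\theta$ and it removes $c$. For a bad cut, $o_i+s\theta$ lies between $x_i$ and $c_i$, and $\theta\le|x_i-c_i|/\varepsilon$. The expected number of bad cuts in a batch is thus at most $2Q_\omega(x-c)/\varepsilon$. By (5) and concavity, batches containing a bad cut arrive at a rate $\lambda\le2\delta/\varepsilon$.

Say that $x$ *fails* if such a batch arrives while $c$ is active and $x$ is still in the remaining region. If $x$ does not fail, it enters a child together with $c$. Its expected cost, given the stage, is then at most $P_{j-1}\delta$.

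Suppose $x$ fails. Let $R$ be the largest value of $r$ among the medoids active just before the first failure, and put $\rho=\max\{\delta,r(c)\}$. We have two bounds:

- The final label of $x$ is one of these medoids or $c_0$, so its cost is at most $2\delta+8R$.
- The child or leaf that $x$ enters contains $c_0$, and $f(x-c_0)\le2\delta+8r(c)\le10\rho$. So its expected cost, given the stage, is at most $10P_{j-1}\rho$.

The smaller of these is at most

$$10\rho+10\int_\rho^{P_{j-1}\rho}\mathbf 1\{R>u\}\,du.\tag{11}$$

For a condition determined by the strict past of a Poisson process of batches, the expected number of bad batches arriving while it holds is $\lambda$ times its expected duration. The medoid $c$ is active for expected time at most $2/r(c)$. Hence $\Pr(\text{fail})\le\min\{1,2\lambda/r(c)\}$, and
$$\rho\Pr(\text{fail})\le\delta+2\lambda.$$
Some medoid with $r>u$ is active for expected time at most $\int_0^\infty\min\{1,ke^{-ut/2}\}\,dt=2(1+\ln k)/u$. Hence
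$$\Pr(\text{fail and }R>u)\le2\lambda(1+\ln k)/u.$$

Inserting both estimates into (11) proves (10) with
$$P_j=P_{j-1}+10+\frac{40}\varepsilon+\frac{40}\varepsilon(1+\ln k)\ln P_{j-1}.$$
Summing over $j\le J$ gives $P_J\le O(\log^3k)(1+\ln P_J)$, so $P_J=O(\log^3k\log\log k)$.

Finally, let $M$ be the set of all medoids. Applying Theorem 3 on both sides of (10),
$$\mathbb E\,cost(T_M,X)\le O(\Gamma)\sum_x\mathbb Ef(x-T_M(x))\le O(\Gamma^2P_J)\,W.$$
By Markov's inequality, the tree has more than $5k$ leaves with probability at most $4/5$, and more than ten times its expected cost with probability at most $1/10$. Some tree avoids both events, and (3) completes the proof. ∎

## F Values of the monotonicity constant (Proposition 2)

**Item 1** is immediate from Definition 2.

**Item 2.** Average (1) over the vectors of length $\|v\|_2$ in the plane of the first two axes. This gives
$$\Delta(v)=\int\Big(1-J_0\big(\|v\|_2\sqrt{\omega_1^2+\omega_2^2}\big)\Big)\,d\mu(\omega),$$
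where $J_0$ is the Bessel function. It decreases up to its first minimum near $3.83$, and satisfies $|J_0|\le1/2$ from that point on. Hence $1-J_0(s)\le3(1-J_0(t))$ for $0\le s\le t$. Since $|v|\le|x|$ implies $\|v\|_2\le\|x\|_2$, we get $\Gamma\le3$.

For the next two items, let $h=e^{-q}$, where $q$ is positive away from $0$ and homogeneous of positive degree. The inequality $1-e^{-at}\le a(1-e^{-t})$ for $a\ge1$, together with scaling towards $0$, gives

$$\Gamma=\sup_{|v|\le|x|,\ x\neq0}\frac{q(v)}{q(x)}.\tag{12}$$

**Item 3.** If $D\preceq A\preceq\kappa D$ and $|v|\le|x|$, then $v^\top Av\le\kappa\,x^\top Dx\le\kappa\,x^\top Ax$. By (12), $\Gamma\le\kappa(A)$.

Now let $0<s<\kappa(A)$. The pairs $(A-D,\,sD-A)$ with $D$ diagonal form an affine space that misses the open cone of pairs of positive definite matrices. Separation gives positive semidefinite matrices $\Sigma,\Sigma'$, not both zero, with
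$$\langle s\Sigma',A-D\rangle+\langle\Sigma,sD-A\rangle\le0\qquad\text{for all diagonal }D.$$
So $\Sigma$ and $\Sigma'$ have the same diagonal, and $0<s\langle A,\Sigma'\rangle\le\langle A,\Sigma\rangle$.

Apply Lemma 1 with $V\sim\mathcal N(0,t^2\Sigma)$, $Y\sim\mathcal N(0,200^2t^2\Sigma')$ and $z_i=t\sqrt{\Sigma_{ii}}$. Dividing by $t^2$ and letting $t\to0$ gives $\langle A,\Sigma\rangle\le O(\Gamma)\langle A,\Sigma'\rangle$. Hence $s=O(\Gamma)$.

**Item 4.** For $|v|\le|x|$ we have $\|Hv\|_1\le\sqrt d\,\|x\|_2\le\sqrt d\,\|Hx\|_1$. Conversely, let $x\in\{\pm1\}^d$ be $\sqrt d$ times a row of $H$, so that $\|Hx\|_1=\sqrt d$. A uniformly random $v\in\{\pm1\}^d$ has $\mathbb E\|Hv\|_1=\Omega(d)$ by Khintchine's inequality. The claim follows from (12).

**Item 5.** Take $v=(t,t)$ and $x=(t,-t)$. Then
$$\frac{\Delta(v)}{\Delta(x)}=\frac{1-e^{-2t}}{1-e^{-4t^2}}\longrightarrow\infty\qquad\text{as }t\downarrow0.\qquad∎$$
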